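# Limits on Log-Concave Methods for Handling Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evidence approximation replaces the posterior of a hierarchical model by the posterior conditioned on the most probable hyperparameters. MacKay (1999) compared it with one rival Gaussian approximation. I compare it with every Gaussian and every log-concave approximation, measuring error by the Kullback–Leibler divergence used in variational inference.

For the linear model with one regularization constant, I find all three errors up to a vanishing term, for any linear projection of the parameters. The assumption is that the hyperparameter's posterior has a Gaussian peak whose precision is large and comparable to the number of well-determined parameters. If in addition the data come from the model, the full posterior has an asymptotically exact log-concave approximation if and only if at least half of the parameters are well determined. In the limit, no Gaussian improves on the evidence approximation by more than 0.097 nats, and no log-concave distribution by more than one bit.

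I then treat log-concave likelihoods with a fixed number of hyperparameters. When few parameters are well determined, and under conditions on the width of the hyperparameters' posterior, the greatest possible gain tends to exactly half a bit per hyperparameter.

## 1 The room for improvement on the evidence approximation

When a regularization constant $\alpha$ is unknown, the posterior over a model's $k$ parameters $\mathbf w$ is a mixture, with one component for each $\alpha$. The evidence framework (Gull 1989) keeps the component of greatest weight. Buntine and Weigend (1991) and Wolpert (1993) proposed integrating $\alpha$ out instead. MacKay (1999) showed that a Gaussian fitted at the mode of the resulting density can be very poor, whereas the evidence approximation predicts most scalars well when the number $\gamma$ of well-determined parameters is large. He also recovered the evidence framework by minimizing the variational free energy over distributions in which $\mathbf w$ and $\alpha$ are independent.

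Does the fault lie in integrating out $\alpha$, or only in fitting at the mode? One could integrate out $\alpha$ and then minimize the free energy over Gaussians, in the spirit of collapsed variational inference (Tomczak *et al.* 2021). One could even minimize it over all log-concave distributions. This paper finds how much either step can gain.

Earlier comparisons of plug-in and hierarchical posteriors ask whether the two merge (Scott and Berger 2010; Petrone *et al.* 2014; Rizzelli *et al.* 2024). Katsevich and Rigollet (2023) and Bohr and Nickl (2021) give conditions under which Gaussian or log-concave approximations succeed. Mukherjee and Blei (2008) bound the gain from collapsing in a topic model.

The closest work on the obstruction studied here is geometric. An isotropic log-concave vector in $\mathbb R^k$ lies in a thin shell (Klartag and Lehec 2025), with the sharp bound $\mathrm{Var}|X|^2\le 8k$ (Chen and Klartag 2026; see Letwin 2026 for general quadratic forms). Boedihardjo and Xie (2026) use bounds of this kind to show that mixtures of two components with sufficiently different covariances are not log-concave. The constant 8 allows four times the Gaussian variance. The factor that governs approximation of a posterior turns out to be two, and it produces both the threshold $\gamma=k/2$ and the half bit.

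## 2 The model studied

In the eigenbasis of the likelihood the data are $d_i=\sqrt{\lambda_i}\,w_i+\nu_i$, for $i=1,\dots,k$, with standard normal noise. The prior is $\mathbf w\sim N(0,I/\alpha)$, and $\log\alpha$ is uniform on an interval. Suppose the evidence is maximized at an interior point $\alpha_{\rm MP}$, and choose units so that $\alpha_{\rm MP}=1$. Put
$$p_i=\frac{\lambda_i}{\lambda_i+1},\qquad \gamma=\sum_i p_i .$$
The evidence approximation is $N(\mu,\Sigma)$, where $\Sigma=\mathrm{diag}(1-p_i)$ and $\mu_i=\sqrt{\lambda_i}\,d_i(1-p_i)$. Stationarity of the evidence gives $|\mu|^2=\gamma$.

Let $\Pi$ be the posterior density of $u=-\frac12\log\alpha$, and put $R=-\frac12(\log\Pi)''(0)$. The error bars on $\log\alpha$ are then $\sqrt{2/R}$. Limits refer to an arbitrary sequence of problems, and $C\ge1$ denotes constants that do not depend on the position in the sequence.

**Condition 1** *We have $R\to\infty$ and $\gamma\le CR$. The posterior density of $x=\sqrt{2R}\,u$ is at most $Ce^{-x^2/C}$, and converges to the standard normal density uniformly on compact sets.*

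This makes precise the assumption of MacKay's Theorem 1. Section 5 verifies it for data drawn from the model. It places no restriction on $k$.

We wish to approximate the true posterior $P$ of $m$ independent linear functions $\mathbf y$ of $\mathbf w$, where $1\le m\le k$. Affine changes of $\mathbf y$ do not affect the problem, so take $\mathbf y=U\Sigma^{-1/2}(\mathbf w-\mu)$ with $UU^{\mathsf T}=I$. The evidence approximation becomes $P_0=N(0,I)$. Given $u$, the posterior of $\mathbf y$ is $N(n_u,e^{2u}F_u)$, where
$$f_i(u)=\frac1{1-p_i+p_ie^{2u}},\quad F_u=U\,\mathrm{diag}(f_i)\,U^{\mathsf T},\quad n_u=U\Sigma^{-1/2}\mathrm{diag}(e^{2u}f_i-1)\,\mu. \tag{1}$$

**Definition 1** *Put*
$$V=U\Sigma U^{\mathsf T},\qquad A=\mathrm{Trace}\,V^2,\qquad B=\tfrac12|n_0'|^2=2|U\Sigma^{1/2}\mu|^2,$$
*and let $\Omega=R+A+B$ and $(r,a,b)=(R,A,B)/\Omega$.*

Thus $A$ measures how strongly the covariance of $\mathbf y$ responds to $\alpha$, and $B$ does the same for the mean.

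Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We have $0\preceq V\preceq I$, $\|I-V\|_F^2\le\gamma$ and $B\le2\gamma$. The first three derivatives of $f_i$ are bounded by $Cp_ie^{C|u|}$, and those of $e^{2u}f_i$ by $C(1-p_i)e^{C|u|}$. Hence, under Condition 1, for $j=1,2,3$,
$$\|F_u^{\pm1}\|+\|F_u^{(j)}\|\le Ce^{C|u|},\qquad \|F_u^{(j)}\|_F+|n_u^{(j)}|+|n_u|\le Ce^{C|u|}\sqrt R. \tag{2}$$

The error of an approximation $Q$ is its excess free energy, $\mathrm{KL}(Q\|P)=\int Q\log(Q/P)$. Let $\mathcal E_{\rm ev}$ be the error of $P_0$. Let $\mathcal E_{\rm G}$ and $\mathcal E_{\rm LC}$ be the infima of the error over Gaussian and log-concave $Q$ respectively.

## 3 A widget example

A limiting case of MacKay's widget example suggests what to expect. Suppose $\gamma$ widgets are measured exactly and have mean square one, while $n=k-\gamma$ are not measured at all. With a flat prior on $\log\alpha$, the unmeasured widgets have posterior density proportional to $(\gamma+|\mathbf x|^2)^{-k/2}$. This is log-concave precisely in the ball $|\mathbf x|^2\le\gamma$, and its mass lies near $|\mathbf x|^2=n$. The mass leaves the ball when $n$ exceeds $\gamma$.

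The same threshold appears in the thickness of the shell. The relative variance of $|\mathbf x|^2$ is about $2/n+2/\gamma$ under the posterior, and $2/n$ under the evidence approximation. Along any one ray, a log-concave density can achieve at most about $4/n$, the value for $e^{-|\mathbf x|}$.

For a general spectrum a change of $\alpha$ is not a dilation, and rays are the wrong lines to use. The proof below finds the right ones.

## 4 The best Gaussian and log-concave approximations

Let $\phi(x)=x-1-\log x$.

**Theorem 1** *Under Condition 1, for any choice of the projections $\mathbf y$,*
$$\mathcal E_{\rm ev}=\tfrac12\phi(r)+o(1), \tag{3}$$
$$\mathcal E_{\rm G}=\tfrac12\left[\log(1+a/r)-a\right]+o(1), \tag{4}$$
$$\mathcal E_{\rm LC}=\tfrac12\phi\!\left(\min\left\{1,\frac{2r}{r+a}\right\}\right)+o(1). \tag{5}$$
*The total variation distance from $P$ to the log-concave distributions tends to zero if and only if $\limsup A/R\le1$.*

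The remainders vanish even when the errors themselves diverge.

**Proof:** The proof occupies the rest of this section. By passing to subsequences we may assume that $(r,a,b)$ converges. Since $B\le CR$, the sum $r+a=1-b$ stays away from zero, and $r\to0$ forces $b\to0$. We may ignore log-concave $Q$ without a density, since they are singular with respect to $P$.

### 4.1 A density with little curvature cannot be tall

**Lemma 1** *Let $h$ be a positive $C^2$ probability density on $\mathbb R$ that vanishes at infinity. For $c>0$ put $\Delta=\int((-\log h)''-c)_+\,h$. Then $\sup h\le\sqrt{c/2\pi}+\frac12\sqrt\Delta$.*

**Proof:** As in Bobkov (1996), regard the density as a function $I(v)$ of the cumulative probability $v\in(0,1)$. Then $II''=(\log h)''$. The corresponding function $J$ for $N(0,1/c)$ satisfies $JJ''=-c$ and $J\le\sqrt{c/2\pi}$. Put $e=(-II''-c)_+$, so that $\int_0^1e=\Delta$.

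For $\epsilon>0$, the function $g=I-J-\epsilon$ is negative near 0 and 1. On any component of $\{g>0\}$,
$$-g''\le\frac{c+e}I-\frac cJ\le\frac eI .$$
Integrating by parts on that component gives $\int g'^2\le\int eg/I\le\Delta$. So $2\max g\le\int|g'|\le\sqrt\Delta$. Now let $\epsilon\to0$. ∎

### 4.2 A test that exposes every log-concave distribution

Assume in this subsection that $A\ge R$. Put
$$\theta=\frac A{A+R},\qquad c=\frac{2AR}{A+R}\in[R,2R].$$
Draw $t$, independently of $\mathbf y$, from the density $\rho(t)\propto(1-\sqrt R\,t^2)_+^3$. Define $\mathbf z$ by
$$\mathbf y=\mathbf z+t(V\mathbf z+\theta n_0'). \tag{6}$$
This displacement imitates a change in $\alpha$. Under $P$ it is therefore hard to recover $t$ from $\mathbf z$. Under a log-concave distribution it is easier.

**Lemma 2** *If $\mathbf y\sim P$ then, uniformly over $\kappa>0$ and functions $\hat t$,*
$$\mathbb E\,e^{-\kappa(t-\hat t(\mathbf z))^2/2}\le(1+o(1))(1+\kappa/c)^{-1/2}.$$

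**Proof:** Fix $\epsilon>0$. By Condition 1, eventually $\Pi\le(1+2\epsilon)\tilde\Pi$, where $\tilde\Pi$ is the probability density proportional to
$$(1+\epsilon)N(0,1/2R)+\epsilon N(0,C/2R).$$
The expectation is linear in $\Pi$, so it suffices to prove the lemma for $\tilde\Pi$. This density satisfies $(-\log\tilde\Pi)''\le2R$ and $|(\log\tilde\Pi)'|\le2R|u|$.

Write $u=u_0+\log(1+\theta t)$. The joint density of $(\mathbf z,u_0,t)$ is
$$e^{-\Psi}=N(\mathbf z;\hat n,e^{2u_0}K)\,\tilde\Pi(u)\,\rho(t),$$
where
$$K=MF_uM,\qquad M=(1+\theta t)(I+tV)^{-1},\qquad \hat n=(I+tV)^{-1}(n_u-t\theta n_0').$$
Dots will denote derivatives in $t$ at fixed $(\mathbf z,u_0)$. I claim that
$$\mathbb E(\ddot\Psi-c)_+=O(R^{3/4}). \tag{7}$$

The factor $\rho$ contributes a term of mean absolute value $O(\sqrt R)$ to $\ddot\Psi$. The factor $\tilde\Pi$ contributes at most $2R\theta^2(1+|u|)/(1-|t|)^2$, which is within $O(R^{3/4})$ of $2R\theta^2$ in $L^1$.

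For the Gaussian factor, note that $\dot M=(\theta I-V)(I+tV)^{-2}$ and
$$\|\theta I-V\|_F\le(1-\theta)\sqrt A+\|I-V\|_F\le C\sqrt R.$$
Combining this with (2), we obtain the following bounds, each up to a factor $Ce^{C|u_0|}$:

- $K$, $K^{-1}$ and the first and second partial derivatives of $K$ in $(t,u_0)$ have operator norm at most 1;
- those derivatives have Frobenius norm at most $\sqrt R$;
- the first and second partial derivatives of $\hat n$ have length at most $\sqrt R$.

Given $(t,u_0)$, the Gaussian factor contributes a quadratic polynomial in $\mathbf z-\hat n$. By these bounds its matrix has Frobenius norm at most $Ce^{C|u_0|}\sqrt R$, and its linear coefficient has length at most $Ce^{C|u_0|}\sqrt R$. Its standard deviation therefore obeys a bound of the same form. Its mean is the Fisher information
$$\tfrac12\mathrm{Trace}\,(K^{-1}\dot K)^2+e^{-2u_0}\,\dot{\hat n}^{\mathsf T}K^{-1}\dot{\hat n},$$
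whose gradient in $(t,u_0)$ is at most $Ce^{C|u_0|}R$. At the origin $\dot K=-2(1-\theta)V$ and $\dot{\hat n}=0$, so the information there is $2(1-\theta)^2A$. Finally,
$$\mathbb E(|t|+|u_0|)e^{C|u_0|}=O(R^{-1/4}),\qquad 2(1-\theta)^2A+2\theta^2R=c.$$
This proves (7).

Let $s$ be $t$ plus independent $N(0,1/\kappa)$ noise, and let $h_{\mathbf z}$ be the density of $s$ given $\mathbf z$. The expectation in the lemma equals $\sqrt{2\pi/\kappa}\;\mathbb E\,h_{\mathbf z}(\hat t(\mathbf z))$.

Put $\eta=\kappa/(c+\kappa)$ and $t=t_0+\eta s$. At fixed $(\mathbf z,u_0,t_0)$, the negative log joint density has second derivative in $s$ equal to
$$\eta^2\ddot\Psi+(1-\eta)^2\kappa=\eta c+\eta^2(\ddot\Psi-c).$$
The curvature of a marginal is the conditional mean of the joint curvature minus the conditional variance of the score (Louis 1982). The differentiation is legitimate because $\rho$ is $C^2$ and $\tilde\Pi$ has Gaussian tails. Hence
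$$\mathbb E\big((-\log h_{\mathbf z})''(s)-\eta c\big)_+\le C\eta^2R^{3/4}.$$
Lemma 1 and Jensen's inequality now give $\mathbb E\sup h_{\mathbf z}\le\sqrt{\eta c/2\pi}\,(1+O(R^{-1/8}))$, as required. ∎

**Lemma 3** *Let $\mathbf y\sim Q$ and $\hat t(\mathbf z)=\mathbb E[t|\mathbf z]$. Then $\mathbb E(t-\hat t)^2$ is at most $(1+o(1))/A$ uniformly over log-concave $Q$, and at most $(1+o(1))/2A$ uniformly over Gaussian $Q$.*

**Proof:** Put $\mathbf v=V\mathbf z+\theta n_0'$. Given $\mathbf z$, the density of $t$ is proportional to $Q(\mathbf z+t\mathbf v)\det(I+tV)\rho(t)$. All three factors are log-concave in $t$, as in McCann's (1997) displacement convexity. The determinant alone supplies curvature at least $A'=A/(1+R^{-1/4})^2$. A density with curvature at least $A'$ has variance at most $1/A'$ (Brascamp and Lieb 1976).

A Gaussian $Q$ with covariance $S$ supplies the further curvature $\mathbf v^{\mathsf T}S^{-1}\mathbf v$. Given $t$, this has the form $|L\mathbf x+\mathbf x_0|^2$, where $\mathbf x$ is standard normal and $L$ is similar to $V(I+tV)^{-1}$. Make $L$ triangular by an orthogonal change of basis, and reveal the coordinates of $\mathbf x$ in order. Shifting a centred normal variable stochastically increases its square. So the further curvature stochastically dominates $(A'/A)\sum_iV_i^2x_i^2$, where the $V_i$ are the eigenvalues of $V$. The sum has mean $A$ and variance at most $2A$, and bounded convergence completes the proof. ∎

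Let $\sigma^2$ be the relevant bound in Lemma 3, and let $\tau=e^{-\kappa(t-\hat t)^2/2}$. The Donsker–Varadhan inequality,
$$\mathrm{KL}(Q\|P)\ge\mathbb E_Q\log\tau-\log\mathbb E_P\tau, \tag{8}$$
gives the lower bound $\frac12\log(1+\kappa/c)-\frac12\kappa\sigma^2-o(1)$. When $c\sigma^2<1$, take $\kappa=\sigma^{-2}-c$ to obtain $\frac12\phi(c\sigma^2)-o(1)$.

This proves the lower bound in (5), which is trivial when $A<R$. If $r\to0$, the Gaussian case gives $\frac12\log(1/r)-\frac12-o(1)$, which is the lower bound in both (3) and (4).

If $\liminf A/R>1$, take $\kappa$ to be a small fixed multiple of $c$. Then $\mathbb E_Q\tau\ge e^{-\kappa\sigma^2/2}$ exceeds $\mathbb E_P\tau$ by a fixed amount. Since $0\le\tau\le1$, the total variation distance stays away from zero. The converse will follow from (5) and Pinsker's inequality.

### 4.3 Approximations that attain the bounds

Let $\mathbf e$ be a unit vector along $n_0'$, chosen arbitrarily if $B=0$. Put
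$$\xi_1=\frac{\mathbf y^{\mathsf T}V\mathbf y-\mathrm{Trace}\,V}{\sqrt{2A}},\qquad \xi_2=\mathbf e\cdot\mathbf y,\qquad T=\sqrt a\,\xi_1+\sqrt b\,\xi_2 .$$
If $\lim a>0$, then $\xi$ converges in law to $N(0,I_2)$ under $P_0$. Indeed, deleting the row and column of $V$ along $\mathbf e$ changes $\xi_1$ by $O(A^{-1/2})$ in $L^2$. What remains is independent of $\xi_2$ and satisfies Lyapunov's condition. If $a\to0$, then $\xi_1$ drops out of $T$, and we may replace it in the limit by an independent standard normal variable.

Let $\ell(u)$ be the log density ratio of $N(n_u,e^{2u}F_u)$ to $P_0$. Then $\ell'(0)=\sqrt{2\Omega}\,T$. Since $m\le2A+2\gamma\le C\Omega$, the bounds (2) show that $\ell''(0)$, whose mean under $P_0$ is $-2(A+B)$, has standard deviation $O(\sqrt\Omega)$. They also give $|\ell'''(u)|\le C(|\mathbf y|^2+\Omega)$ for $|u|\le1$.

Substitute $u=x/\sqrt{2\Omega}$ in $P/P_0=\int e^{\ell(u)}\Pi(u)\,du$, and keep only $|x|\le X$ for a fixed $X$. Taylor's theorem and Condition 1 give
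$$\log\frac P{P_0}\ge\tfrac12\log r+\omega_X(T)-\zeta,\qquad \omega_X(T)=\log\int_{-X}^Xe^{xT-x^2/2}\frac{dx}{\sqrt{2\pi}}, \tag{9}$$
where $\zeta\to0$ in $L^1(P_0)$. The same moment bounds give $\zeta\to0$ in $L^1(Q)$ if $Q/P_0$ is bounded, or if $Q$ is obtained from $P_0$ by a bounded rescaling of $\xi_2$. The function $\omega_X$ is Lipschitz and bounded below, and it increases to $T^2/2$ as $X\to\infty$.

Using the limiting values of $(r,a,b)$, define
$$\Lambda_*=\begin{pmatrix}1-a&-\sqrt{ab}\\-\sqrt{ab}&1-b\end{pmatrix},\qquad \Phi(S)=\tfrac12\left[\mathrm{Trace}\,\Lambda_*S-2-\log\det S\right].$$
For $\xi\sim N(0,S)$, the quantity $\Phi(S)$ is the divergence from $N(0,I_2)$ minus $\mathbb ET^2/2$. We now apply (9) to
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|P_0)-\mathbb E_Q\log(P/P_0).$$
Taking $Q=P_0$ gives the upper bound $\Phi(I)-\frac12\log r+o(1)$, which is (3). Multiplying the variance of $\xi_2$ by $1/(1-b)$ replaces $I$ by $\mathrm{diag}(1,1/(1-b))$, and gives the upper bound in (4). If $a\to0$, this also gives (5).

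Suppose then that $\lim a>0$. Put
$$\Lambda=\Lambda_*+\mathrm{diag}(\beta,0),\qquad \beta=\left(\frac12-\frac r{r+a}\right)_+ .$$
Direct calculation shows that $\Phi(\Lambda^{-1})-\frac12\log r$ is the right-hand side of (5). Taking a Schur complement shows that $\Lambda\succeq\mathrm{diag}(\frac12,0)$. It remains to build a log-concave $Q$ under which $\xi$ is nearly $N(0,\Lambda^{-1})$.

Let $\Lambda_\epsilon=(1-\epsilon)\Lambda+\epsilon I$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Set
$$g(\xi)=\tfrac12\,\chi\!\left(\frac{\log|\xi|}L\right)\xi^{\mathsf T}(\Lambda_\epsilon-I)\xi .$$
Then $I+\nabla^2g=\chi\Lambda_\epsilon+(1-\chi)I+O(1/L)$. For large $L$, therefore, $\nabla^2g\succeq-(1-\epsilon/4)\,\mathrm{diag}(\frac12,1)$.

Let $Q$ be proportional to $P_0e^{-g(\xi)}$ on the convex set
$$|V\mathbf y|^2\le(1+\epsilon/8)A,\qquad |\mathbf e\cdot V\mathbf y|\le(\epsilon/8)\sqrt A,$$
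and zero elsewhere. By Chebyshev's inequality this set has $P_0$-probability tending to one. On it,
$$-\nabla^2\log Q\succeq I-(1-\epsilon/4)\left[\frac{V\mathbf y\mathbf y^{\mathsf T}V}A+\mathbf e\mathbf e^{\mathsf T}\right]-O(A^{-1/2})I .$$
The bracket has norm at most $1+\epsilon/4$, so $Q$ is eventually log-concave. The ratio $Q/P_0$ is bounded, so (9) applies. Let the sequence run, then let $X\to\infty$, $L\to\infty$ and $\epsilon\to0$. Dominated convergence in $\mathbb R^2$ gives the upper bound in (5).

### 4.4 The remaining lower bounds

Only the lower bounds in (3) and (4) with $\lim r>0$ remain. Put $Y=P/P_0$ and $Y_*=\sqrt r\,e^{T^2/2}$. Under $P_0$, the variable $Y_*$ converges in law to a variable of mean one, and (9) shows that $(Y_*-Y)_+\to0$ in probability. Fatou's lemma gives $\liminf\mathbb E\min(Y,Y_*)\ge1=\mathbb EY$. Hence $Y-Y_*\to0$ in probability, and $Y$ is uniformly integrable.

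It follows that $P$ is contiguous to $P_0$, and that $\xi$ converges to $N(0,\Lambda_*^{-1})$ under $P$. The divergence cannot increase on passing to $\xi$, and it is lower semicontinuous under convergence in law. Since $\det\Lambda_*=\lim r$, this gives (3).

For (4) we may assume that $\lim a>0$ and that $Q=N(\nu,S)$ has bounded error. Then $Q$ is contiguous to $P$, and so to $P_0$. Consequently the Hellinger affinity
$$\int\sqrt{QP_0}=\det\!\big(2S^{1/2}(I+S)^{-1}\big)^{1/2}\exp\!\big(-\tfrac14\nu^{\mathsf T}(I+S)^{-1}\nu\big)$$
stays away from zero. This bounds $|\nu|$, $\|S-I\|_F$ and $\|S^{-1}\|$.

Write $\mathbf y=\nu+S^{1/2}\mathbf x$. Since $\|S^{1/2}VS^{1/2}-V\|_F=O(1)$ and $A\to\infty$, the difference $\xi_1(\mathbf y)-\xi_1(\mathbf x)$ has bounded mean and vanishing variance. Along a subsequence, then, $\xi$ converges under $Q$ to a Gaussian with covariance $\mathrm{diag}(1,s)$ for some $s$. The error is at least $\Phi(\mathrm{diag}(1,s))-\frac12\log r-o(1)$, which is least at $s=1/(1-b)$. This completes the proof of Theorem 1. ∎

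## 5 Data drawn from the model

Fix the prior interval, and draw the data using a fixed interior value $\alpha_{\rm T}$. In this section $p_i$ and $\gamma$ are evaluated at $\alpha_{\rm T}$, and limits hold in probability.

**Corollary 1** *Suppose $\gamma\to\infty$ and $\gamma\le C\sum_ip_i^2$. For the full parameter vector the following hold.*

1. *The distance from the posterior to the log-concave distributions tends to zero, in divergence or in total variation, if and only if $\liminf\gamma/k\ge\frac12$.*
2. *$\mathcal E_{\rm ev}-\mathcal E_{\rm G}\le\frac12\log2-\frac14+o(1)$. Equality holds when every $p_i=\frac12$.*
3. *$\mathcal E_{\rm ev}-\mathcal E_{\rm LC}\le\log2+o(1)$. The difference tends to $\frac12\log2$ if $\gamma/k\to0$.*

*If also $\sum_ip_i(1-p_i)=o(\gamma)$, then $\mathcal E_{\rm ev}\to0$ for every projection of dimension $m=o(\gamma)$. For $m$ parameters with $\lambda_i=0$, we then have $\mathcal E_{\rm LC}\to0$ if and only if $\limsup m/\gamma\le1$.*

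**Proof:** Measure $u$ from $\alpha_{\rm T}$ and put $\Gamma=\sum p_i^2$. Up to a constant, the log evidence is
$$\mathcal L(u)=-\tfrac12\sum_i\phi(f_i(u))-\tfrac12\sum_i(j_i-1)f_i(u),$$
where the $j_i$ are independent $\chi_1^2$ variables. The first term has derivative $-(e^{2u}-1)e^{2u}\sum p_i^2f_i^2$, and second derivative $-2\Gamma(1+O(|u|))$. The first three derivatives of the second term have mean zero and variance $O(\Gamma)$. So its first two derivatives are uniformly $O_P(\sqrt\Gamma)$ on the prior interval.

The maximizer $\hat u$ is therefore $O_P(\Gamma^{-1/2})$, and $\mathcal L''(u)=-2\Gamma(1+O(|u|)+o_P(1))$. Using the second derivative near zero and the first derivative elsewhere, we find that $(u-\hat u)\mathcal L'(u)\le-\Gamma(u-\hat u)^2/C$ throughout the interval, with probability tending to one. Laplace's method gives Condition 1, with $R\sim\Gamma$. Replacing $\alpha_{\rm T}$ by $\alpha_{\rm MP}$ multiplies all $p_i$ and $1-p_i$ by $1+o(1)$.

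For the full vector, differentiating the evidence twice at its maximum gives
$$-2R=-2k+\mathrm{Var}(\alpha_{\rm MP}|\mathbf w|^2)=-2k+2A+2B,$$
the variance being taken under the evidence approximation. So $\Omega=k$, and up to $o(1)$,
$$r=\frac1k\sum p_i^2,\qquad a=\frac1k\sum(1-p_i)^2,\qquad a-r=1-\frac{2\gamma}k,\qquad r+a\ge\frac12 .$$
Statement 1 follows. Subtracting (4) from (3) leaves $\frac12\phi(r+a)$, which gives statement 2. For statement 3, the gain when $a\ge r$ is
$$\frac12\left[\log\frac2{r+a}+r-\frac{2r}{r+a}\right]+o(1),$$
and when $a<r$ it is at most $\frac12\phi(\frac14)+o(1)$.

Under the additional assumption, $R\sim\gamma$. Also $B$ is at most its value for the full vector, which is $2\sum p_i(1-p_i)+o(\gamma)=o(\gamma)$. Finally $A\le m$, with equality for parameters with $\lambda_i=0$. ∎

MacKay expected his analysis to cover predictions of dimension much less than $\sqrt\gamma$. The true scale is $\gamma$, and beyond it there are predictions that no log-concave method can get right.

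## 6 Log-concave likelihoods and several hyperparameters

Now let the likelihood be any bounded log-concave function, as in logistic regression. Divide $\mathbf w$ into a fixed number $H$ of groups $\mathbf w_j$, of sizes $k_j\ge k/C$, and let $k\to\infty$. Group $j$ has prior $N(0,I/\alpha_j)$. The $\alpha_j$ have independent gamma priors with fixed shape $c_\alpha$ and scale $b_\alpha$.

Let $\Pi$ now be the posterior density of $\mathbf l=(\log\alpha_j)$, with maximum $\Pi_{\max}$ at $\mathbf l_{\rm MP}$. Let $P$ be the true posterior of $\mathbf w$, and $P_0$ the exact posterior given $\mathbf l_{\rm MP}$. In the coordinates $\mathbf x_j=\sqrt{\alpha_{{\rm MP},j}}\,\mathbf w_j$, the number of well-determined parameters is $\gamma=k-\mathrm{Trace}\,\mathrm{Cov}_{P_0}(\mathbf x)$.

**Condition 2** *(i) $\gamma=o(k/\log^2k)$. (ii) For some $\delta=o(1/\log k)$, the posterior probability that $|\mathbf l-\mathbf l_{\rm MP}|>\delta$ is at most $k^{-2H}$. (iii) $\Pi(\mathbf l_{\rm MP}+\mathbf t/\sqrt k)/\Pi_{\max}\to1$ uniformly for bounded $\mathbf t$.*

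A Gaussian $\Pi$ with error bars of order $\gamma^{-1/2}$ satisfies (ii) and (iii) when $\log^3k\ll\gamma\ll k$.

**Theorem 2** *Under Condition 2,*
$$\mathcal E_{\rm ev}=\sum_j\frac12\log\frac{k_j}{4\pi e}-\log\Pi_{\max}+o(1),\qquad \mathcal E_{\rm LC}=\mathcal E_{\rm ev}-\frac H2\log2+o(1).$$

### 6.1 The shell of a nearly Gaussian distribution

I use four known facts. The symbol $\mathcal W$ denotes the quadratic Wasserstein distance.

- **(F1)** Under a log-concave law, a nonzero polynomial $q$ of degree at most two satisfies $\|q\|_6\le C\|q\|_2$ and $\Pr(|q|\le t\|q\|_2)\le C\sqrt t$ (Carbery and Wright 2001).
- **(F2)** If a density $P_1$ is $e^{-\beta|\mathbf x|^2/2}$ times a log-concave function, its covariance is at most $I/\beta$, and $\mathcal W^2(Q,P_1)\le2\,\mathrm{KL}(Q\|P_1)/\beta$ (Brascamp and Lieb 1976; Otto and Villani 2000). For $\beta=1$, it is the image of $N(0,I)$ under a Lipschitz map with symmetric Jacobian between 0 and $I$ (Caffarelli 2000).
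- **(F3)** A log-concave law on $\mathbb R^k$ with covariance $S$ satisfies $\mathrm{Var}f\le C\log k\;\mathbb E\,\nabla f^{\mathsf T}S\nabla f$ (Klartag 2023).
- **(F4)** A centred log-concave vector satisfies $\mathrm{Var}|Y|^2\le4\sum_i\|Y_i\|_{-1}^2$, where $\|f\|_{-1}=\sup\{\mathbb Efg:\mathbb E|\nabla g|^2\le1\}$ (Klartag 2009; Barthe and Klartag 2020).

We have $|\phi(q)-\frac12(q-1)^2|\le C|q-1|^3(1+|\log q|)$. So (F1) and the Cauchy–Schwarz inequality show that a positive quadratic $q$ with $\|q-1\|_2=\epsilon\le\frac12$ satisfies
$$\mathbb E\phi(q)=\tfrac12\epsilon^2(1+O(\epsilon)). \tag{10}$$

The next lemma halves the thin-shell constant for distributions near the Gaussian.

**Lemma 4** *Let $X$ be centred and log-concave in $\mathbb R^n$, with Poincaré constant at most $C_P$, where $C_P\ge1$, and with $\mathcal W^2(X,N(0,I))\le\Xi$. Then for every $t>0$,*
$$\mathrm{Var}|X|^2\le4e^{4t}\left(\sqrt n+\sqrt{C_P\Xi}/t\right)^2 .$$

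**Proof:** Let $Y=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, with $Z$ an independent standard normal vector. Then $Y$ has a smooth log-concave density $e^{-\psi}$ and Poincaré constant at most $C_P$. Conditioning on $X$ shows that $\mathrm{Var}|Y|^2\ge e^{-4t}\mathrm{Var}|X|^2$.

By joint convexity, the divergence from $N(0,I)$ at time $t/2$ is at most $\Xi/2t$. Its rate of decrease is the relative Fisher information, which is itself nonincreasing. Hence $\mathbb E|\nabla\psi(Y)-Y|^2\le\Xi/t^2$.

Integration by parts gives $\|\partial_i\psi\|_{-1}\le1$. The Poincaré inequality gives $\|Y_i-\partial_i\psi\|_{-1}\le\sqrt{C_P}\,\|Y_i-\partial_i\psi\|_2$. Now apply (F4) and the triangle inequality. ∎

### 6.2 Proof of Theorem 2

**The evidence approximation.** Put
$$s_j=\frac{k_j}2+c_\alpha,\qquad E_j=\frac{\alpha_{{\rm MP},j}}{s_j}\left(\frac{|\mathbf w_j|^2}2+\frac1{b_\alpha}\right).$$
Given $\mathbf w$, the variables $s_jE_j\alpha_j/\alpha_{{\rm MP},j}$ are independent, with gamma distributions of shape $s_j$ and unit scale. The logarithm of such a variable has density $h_s$ satisfying
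$$\log h_s(\log sE)=G(s)-s\phi(E),\qquad G(s)=\tfrac12\log(s/2\pi)+o(1).$$
Let $P_{\mathbf t}$ be the posterior given $\mathbf l=\mathbf l_{\rm MP}+\mathbf t$. Bayes' rule gives
$$\log\frac{P_{\mathbf t}}P=\sum_j\left[G(s_j)-s_j\phi(e^{t_j}E_j)\right]-\log\Pi(\mathbf l_{\rm MP}+\mathbf t). \tag{11}$$
Since $P_{\mathbf t}/P_0$ has mean one under $P_0$,
$$\mathbb E_{P_0}\exp\sum_js_j\left[t_j-(e^{t_j}-1)E_j\right]=\Pi(\mathbf l_{\rm MP}+\mathbf t)/\Pi_{\max}.$$
Differentiating at $\mathbf t=0$ shows that $\mathbb E_{P_0}E_j=1$. Next take $e^{t_j}=1-v_j/\sqrt{s_j}$. By (iii), the moment generating function of the variables $\xi_j=\sqrt{s_j}(E_j-1)$ tends to $e^{|\mathbf v|^2/2}$. By (10), $s_j\mathbb E_{P_0}\phi(E_j)\to\frac12$, and (11) gives the formula for $\mathcal E_{\rm ev}$.

**Gaining half a bit.** Let $\rho_j^2=\mathbb E_{P_0}|\mathbf x_j|^2$, which lies between $k_j-\gamma$ and $k_j+2c_\alpha$. Let $g_L(v)$ equal $v^2/2$ for $|v|\le L$, and $L|v|-L^2/2$ otherwise. Take
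$$Q\propto P_0\exp\sum_jg_L(|\mathbf x_j|-\rho_j).$$
The function $v^2/2-g_L(v-\rho_j)$ is convex and increasing for $v\ge0$, so $Q$ is log-concave.

Now $|\mathbf x_j|-\rho_j=\xi_j/\sqrt2+o_P(1)$, and its absolute value is at most $C|\xi_j|$. The exponential moments of $\xi$ therefore let us pass to the limit. As $k\to\infty$ and then $L\to\infty$, the law of $\xi$ under $Q$ tends to $N(0,2I)$, and $\mathrm{KL}(Q\|P_0)\to\frac H2(1-\log2)$. By Fatou's lemma each $s_j\mathbb E_Q\phi(E_j)$ is at least 1 in the limit. Equation (11) gives $\mathcal E_{\rm LC}\le\mathcal E_{\rm ev}-\frac H2\log2+o(1)$.

**Any competitor is nearly Gaussian.** Let $Q$ be log-concave with error at most $\mathcal E_{\rm ev}$. By (ii), eventually $\Pi_{\max}\ge1$, so this error is at most $\frac H2\log k$. We may assume $\delta\ge k^{-1/4}$. Then (ii) and the gamma tail bound give $P(|\log E_j|>2\delta)\le2k^{-2H}$.

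Any event $\mathcal A$ satisfies
$$Q(\mathcal A)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\log(1/P(\mathcal A))}.$$
So $|E_j-1|\le3\delta$ with $Q$-probability at least $\frac12$. By (F1), $\|E_j-1\|_2\le C\delta$ under $Q$. Equations (10) and (11) now give
$$\mathrm{KL}(Q\|P_0)\le\sum_js_j\mathbb E_Q\phi(E_j)\le Ck\delta^2 .$$

Let $\mathcal T$ be the map in (F2) for $P_0$, with its mean subtracted. The Gaussian Poincaré inequality and integration by parts give
$$k-\gamma=\mathbb E|\mathcal T(Z)|^2\le\mathbb E\,\mathrm{Trace}(\nabla\mathcal T)^2\le\mathbb E\,\mathrm{Trace}\,\nabla\mathcal T=\mathbb E\,Z\cdot\mathcal T(Z).$$
Thus $\mathbb E|Z-\mathcal T(Z)|^2\le\gamma$. Also $|\mathbb E_{P_0}\mathbf x|^2\le\gamma+2Hc_\alpha$. By (F2) and the triangle inequality,
$$\mathcal W^2(Q,N(0,I))\le\Xi:=C(k\delta^2+\gamma)=o(k/\log^2k). \tag{12}$$

**Its shells are thin.** Put $e^{-t_j}=\mathbb E_QE_j=1+O(\delta)$, and define
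$$J_j=s_j\mathbb E_Q\phi(e^{t_j}E_j)=(1+o(1))\frac{\mathrm{Var}_Q|\mathbf x_j|^2}{4k_j},\qquad J=\sum_jJ_j, \tag{13}$$
where the second equality uses (10). Since $\mathcal E_{\rm ev}\le\sum G(s_j)-\log\Pi_{\max}$, equation (11) gives $\mathrm{KL}(Q\|P_{\mathbf t})\le J$. By (F2), $P_{\mathbf t}$ has covariance at most $2I$, and $\mathcal W^2(Q,P_{\mathbf t})\le4J$.

Let $Q$ have mean $\nu$ and covariance $S$, with eigenvalues $S_i$. Comparing standard deviations along the eigenvectors gives $\sum_i(\sqrt{S_i}-\sqrt2)_+^2\le4J$. By (12), both $\|S\|$ and $|\nu|^2$ are at most $C\Xi$. Therefore
$$\|S\|\le C(1+J),\qquad \mathrm{Trace}\,S^2+|\nu|^2\|S\|\le C(k+\Xi J).$$
Applying (F3) to $|\mathbf x_j|^2$ in (13) gives $J\le C\log k\,(1+\Xi J/k)$, and so $J\le C\log k$. It follows that $Q$ has Poincaré constant $O(\log^2k)$ and that $|\nu|^2\|S\|=o(k)$.

Apply Lemma 4 to $\mathbf x_j-\nu_j$, with $t\to0$ slowly. This gives $\mathrm{Var}_Q|\mathbf x_j|^2\le(4+o(1))k_j$, that is, $J_j\le1+o(1)$.

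**The lower bound.** Use (8) with
$$\tau=\prod_jh_{s_j/2}\left(\log\frac{s_je^{t_j}E_j}2\right).$$
A gamma variable of shape $s/2$ is one of shape $s$ multiplied by an independent beta variable. So $\tau$ is an average of the conditional densities $P(\mathbf l|\mathbf w)$ over a fixed distribution of $\mathbf l$, and $\mathbb E_P\tau\le\Pi_{\max}$. Hence
$$\mathrm{KL}(Q\|P)\ge\sum_j\left[G(s_j/2)-\frac{J_j}2\right]-\log\Pi_{\max}\ge\mathcal E_{\rm ev}-\frac H2\log2-o(1).\qquad∎$$

## 7 Discussion

In a severely ill-posed linear problem the evidence approximation misses the full posterior by about $\frac12\log(k/\gamma)$ nats. This error grows without bound, yet under the conditions above the best Gaussian recovers none of it in the limit, and the best log-concave distribution recovers half a bit.

A small mixture does little better. If $Q=\sum_{i=1}^Nq_iQ_i$, then $Q\ge q_iQ_i$, so
$$\mathrm{KL}(Q\|P)\ge\sum_iq_i\,\mathrm{KL}(Q_i\|P)-\log N .$$
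To reach error $\epsilon$ with log-concave components one therefore needs $N\ge e^{\mathcal E_{\rm LC}-\epsilon}$. In the setting of Theorem 2, with a Gaussian peak of width of order $\gamma^{-1/2}$, this bound is of order $(k/\gamma)^{H/2}$ for fixed $\epsilon$.

The results are asymptotic. Condition 2 is a hypothesis, and I have not derived it for a particular nonlinear likelihood. Theorem 2 also excludes the further error made when $P_0$ is replaced by a Gaussian. The logarithmic factors in Condition 2 come only from (F3), and the recently announced proof of the Kannan–Lovász–Simonovits conjecture (Bizeul *et al.* 2026) would remove them.

Two practical conclusions follow, within these conditions. If a single Gaussian is to represent the posterior over $\mathbf w$, there is almost no free energy to be saved by integrating out the hyperparameters first. If an accurate joint distribution is needed and fewer than half of the parameters are well determined, the approximation must leave the log-concave class, for example by keeping $\alpha$ as an explicit variable on which $\mathbf w$ depends.

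## References

Barthe, F., and Klartag, B. (2020) Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.* **64**: 1–31.

Bizeul, P., Klartag, B., and Lehec, J. (2026) Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bobkov, S. (1996) Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* **24**: 35–48.

Boedihardjo, M. T., and Xie, Y. (2026) Mixture and separation of log-concave measures. arXiv:2607.17368.

Bohr, J., and Nickl, R. (2021) On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems. arXiv:2105.07835.

Brascamp, H. J., and Lieb, E. H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**: 366–389.

Buntine, W., and Weigend, A. (1991) Bayesian back-propagation. *Complex Systems* **5**: 603–643.

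Caffarelli, L. A. (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214**: 547–563.

Carbery, A., and Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**: 233–248.

Chen, Y., and Klartag, B. (2026) Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Gull, S. F. (1989) Developments in maximum entropy data analysis. In *Maximum Entropy and Bayesian Methods, Cambridge 1988*, ed. by J. Skilling, pp. 53–71. Kluwer.

Katsevich, A., and Rigollet, P. (2023) On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.

Klartag, B. (2009) A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probab. Theory Related Fields* **145**: 1–33.

Klartag, B. (2023) Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, paper 4.

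Klartag, B., and Lehec, J. (2025) Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Letwin, B. (2026) The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Louis, T. A. (1982) Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. B* **44**: 226–233.

MacKay, D. J. C. (1999) Comparison of approximate methods for handling hyperparameters. *Neural Computation* **11**: 1035–1068.

McCann, R. J. (1997) A convexity principle for interacting gases. *Adv. Math.* **128**: 153–179.

Mukherjee, I., and Blei, D. M. (2008) Relative performance guarantees for approximate inference in latent Dirichlet allocation. In *Advances in Neural Information Processing Systems 21*.

Otto, F., and Villani, C. (2000) Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173**: 361–400.

Petrone, S., Rousseau, J., and Scricciolo, C. (2014) Bayes and empirical Bayes: do they merge? *Biometrika* **101**: 285–302.

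Rizzelli, S., Rousseau, J., and Petrone, S. (2024) Empirical Bayes in Bayesian learning: understanding a common practice. arXiv:2402.19036.

Scott, J. G., and Berger, J. O. (2010) Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.* **38**: 2587–2619.

Tomczak, M. B., Swaroop, S., Foong, A. Y. K., and Turner, R. E. (2021) Collapsed variational bounds for Bayesian neural networks. In *Advances in Neural Information Processing Systems 34*.

Wolpert, D. H. (1993) On the use of evidence in neural networks. In *Advances in Neural Information Processing Systems 5*, pp. 539–546.
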